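\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathbf M}
\newcommand{\eps}{\varepsilon}

\begin{document}
\parindent 9mm
\title{A Billiard Formula for the Controllability Radius of Waves under Dirichlet Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large a boundary feedback must be to destroy the controllability of the wave equation in a smooth bounded domain under the geometric control condition. The feedback is an arbitrary bounded operator from the collocated output to the Dirichlet input on the uncontrolled boundary. Controllability means exact controllability in some time, up to a finite-dimensional space if there is no interior control. We prove that it survives every lossless feedback of norm less than $\kappa<1$ provided that
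$\sum\arctan\frac{2\kappa\cos\theta_l}{1-\kappa^2}\le\pi$
along every uncontrolled ray, where $\theta_l$ are the angles of incidence and gliding contributes a curvature integral. For general feedback the sum is replaced by a Sturm--Liouville eigenvalue. If the boundary has no contact of infinite order with its tangents, and its controlled and uncontrolled parts have disjoint closures, these conditions give the exact radii. Without the second assumption they give two-sided bounds. For a real scalar gain $k$, the loop is well-posed and controllable if and only if $|k|<1$.
\end{abstract}

\section{Introduction}

In the theory of well-posed and regular linear systems \cite{Salamon,Staffans,Weiss}, a change of boundary condition is modelled by a feedback loop. An admissible feedback which acts through the control channel does not affect exact controllability \cite{Weiss}. The situation is different when the control acts on one part of the boundary and the loop is closed on another. Controllability may then be lost, and one wants to know which gains are safe.

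The general perturbation results assume smallness or compactness. Small admissible perturbations of the generator were treated by Hadd \cite{Hadd} and by Tucsnak and Weiss \cite{TW}. Mei and Peng \cite{MP} allowed the perturbation to be a regular feedback loop. They proved that exact controllability and exact observability persist for gains below some $k_0>0$, and they illustrated their perturbation theorems by Schr\"odinger, beam and wave equations. Their $k_0$ is expressed through the radius of surjectivity of the input map, and nothing is said about larger gains. Duprez and Olive \cite{DO} treated compact perturbations of any size, but a boundary feedback for the wave equation changes the reflection law at high frequencies and is in general not of this kind. In finite dimension the distance to uncontrollability is given by the formula of Eising \cite{Eising} and its structured versions \cite{KK}. We know of no earlier evaluation of such a radius for boundary perturbations of a multi-dimensional wave equation.

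For a fixed classical boundary condition, controllability of waves is governed by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}; see also \cite{BG}. That theory rests on propagation along rays. An arbitrary feedback operator can absorb a wave at one point and emit it at another point in another direction, so the perturbed equation has no rays of its own.

The aim of this paper is to show that the radius can nevertheless be read off the unperturbed billiard. We take the wave system considered in the last example of \cite{MP}, with Dirichlet input and the collocated output of \cite{Ammari,GZ}, and we also allow an interior control. For $0\le\kappa<1$ we attach to each uncontrolled piece of ray $\gamma$ the angle
\begin{equation}\label{intro}
\Theta_\kappa(\gamma)=\sum_{\rm reflections}\arctan\frac{2\kappa\cos\theta_l}{1-\kappa^2}
+\frac{\kappa}{1-\kappa^2}\int_{\rm gliding}|\ddot\gamma|\,dt .
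\end{equation}
Assume that the geometric control condition holds, that the boundary has no contact of infinite order with its tangents, and that its controlled and uncontrolled parts have disjoint closures. Theorem \ref{radius} states that the radius for lossless feedback is
\[
\sup\{\kappa<1:\ \Theta_\kappa(\gamma)\le\pi\ \mbox{ for all uncontrolled }\gamma\}.
\]
It also gives the radius for arbitrary feedback, which lies between the thresholds $\Theta_\kappa=\pi/2$ and $\Theta_\kappa=\pi$ and equals the radius for dissipative feedback. The control time is not prescribed. With a nonzero interior control these are radii of exact controllability. With boundary control alone they are radii of exact controllability up to a finite-dimensional space; below them, this space is trivial along any fixed feedback direction except for isolated real gains. The lower bounds need only the geometric control condition. Under that condition we also show that the threshold for a real scalar gain is $1$ in every geometry (Theorem \ref{local}).

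The angle $\pi$ appears because the cost of changing the amplitude of a wave at one reflection is the action of a harmonic oscillator over a time equal to the corresponding term of (\ref{intro}). A feedback can create a wave and absorb it again before it is observed once the total time passes the first conjugate point.

The paper is arranged as follows. Section 2 introduces the system and the rays and collects auxiliary lemmas. In Section 3 we treat, in this order, admissibility of the feedback, preservation of controllability, its loss, and scalar gains.

\section{Preliminaries}

In this section we fix the setting and define the geometric quantities. All function spaces are complex. Let $\Omega\subset\R^n$, $n\ge2$, be bounded, open and connected, with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $N\in C_c^\infty(\R^n,\R^n)$ extend $\nu$. Let $\Gamma_0\subset\Gamma$ be open, possibly empty, with relative boundary of measure zero, and assume that $\Gamma_1=\Gamma\setminus\overline{\Gamma_0}$ is not empty. Let $b\in C(\overline\Omega,\R)$, possibly zero.

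Put $X=H_0^1(\Omega)\times L^2(\Omega)$ with the energy norm and $U=L^2(\Gamma)$, and let $\D$ denote harmonic extension from $\Gamma$. We consider the system with state $z=(\psi,w)\in X$,
\begin{equation}\label{sys}
\psi_t=w-\D u,\qquad w_t=\Delta\psi+bg,\qquad y=\partial_\nu\psi .
\end{equation}
For $g=0$ this is $w_{tt}=\Delta w$, $w|_\Gamma=u$, $y=-\partial_\nu\mathcal A^{-1}w_t$ on $L^2\times H^{-1}$, where $\mathcal A$ is the positive Dirichlet Laplacian. For $u=0$ it is the usual interior control problem $\psi_{tt}=\Delta\psi+bg$. On
\[
Z=\{(z,u)\in X\times U:\ \psi\in H^2(\Omega),\ w-\D u\in H_0^1(\Omega)\}
\]
we write $Az+Bu=(w-\D u,\Delta\psi)$. Green's formula gives
\begin{equation}\label{green}
\langle Az+Bu,z'\rangle+\langle z,Az'+Bu'\rangle=\langle u,y'\rangle+\langle y,u'\rangle .
\end{equation}
We call $f=sz-Az-Bu$ the \emph{residual} of $(z,u)\in Z$ at $s\in\mathbb C$.

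\begin{theorem}\label{known}\cite{Ammari,GZ}
System (\ref{sys}) is well-posed, and its channel $u\mapsto y$ is regular with feedthrough operator $I$. In particular, the transfer function $G(s)$ of this channel is bounded on $\re s\ge1$.
\end{theorem}

A \emph{feedback} is a bounded operator $K$ on $L^2(\Gamma_1)$, extended by zero to $U$. It is \emph{dissipative} if $K+K^*\ge0$ and \emph{lossless} if $K+K^*=0$. We denote by $\Sigma_K$ the system (\ref{sys}) with
\[
u=g_0\ \mbox{ on }\Gamma_0,\qquad u=-Ky\ \mbox{ on }\Gamma_1 ,
\]
whose controls are $g_0\in L^2((0,T)\times\Gamma_0)$ and $g\in L^2((0,T)\times\Omega)$. The feedback is \emph{admissible} if $I+KG(s)$ has a uniformly bounded inverse on some right half-plane. In this case the closed loop is well-posed \cite{Weiss}, \cite[Chapter 7]{Staffans}. Its semigroup $T_K$ is generated by $A_Kz=Az-BKy$, defined when $(z,-Ky)\in Z$, and $A_K$ has compact resolvent.

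Let $y^K_z$ be the output of the free closed loop with initial state $z$. If $(z,u)$ has residual $f$ at $s$, then $e^{st}z$ is a trajectory of the closed loop with the additional inputs $e^{st}f$ and $e^{st}(u+Ky)$. Hence
\begin{equation}\label{compare}
\begin{split}
\sup_{0\le t\le T}\|T_K(t)z-e^{st}z\|&+\|y_z^K-e^{s\cdot}y\|_{L^2(0,T;U)}\\
&\le C_{K,T}\|e^{s\cdot}\|_{L^2(0,T)}\big(\|f\|+\|u+Ky\|\big).
\end{split}
\end{equation}
In particular, for fixed $\re s$,
\begin{equation}\label{trace}
\|y\|\le C\big(\|z\|+\|f\|+\|u+Ky\|\big).
\end{equation}

\begin{definition}
For admissible $K$, we call $\Sigma_K$ exactly controllable if for some $T$ the space reachable from zero at time $T$ is $X$. We call it essentially controllable if for some $T$ this space has finite codimension.
\end{definition}

Let $\mathcal J(\psi,w)=(\psi,-w)$. Then $\mathcal JA_K\mathcal J=-A_{-K}$, so $T_K$ is a group if $\pm K$ are admissible. Since $G(s)^*=G(\bar s)$, admissibility passes from $K$ to $K^*$, and (\ref{green}) gives $A_{K^*}^*=\mathcal JA_K\mathcal J$. Put
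\[
\mathcal Cz=(y|_{\Gamma_0},bw),\qquad \Psi_T^Kz=\mathcal CT_K(\cdot)z|_{(0,T)} .
\]
By (\ref{green}) and the usual duality, $\Sigma_{K^*}$ is exactly controllable if and only if some $\Psi^K_T$ is bounded below. It is essentially controllable if and only if some $\Psi_T^K$ has closed range and finite-dimensional kernel.

Next we describe rays by the reaction of the wall, as in impact mechanics \cite{Schatzman}.

\begin{definition}
A ray of length $T\ge0$ consists of a curve $\gamma:[0,T]\to\overline\Omega$, a unit vector $v_0$ and a finite measure $m\ge0$ carried by $\gamma^{-1}(\Gamma)$, such that for all $t\in[0,T]$
\[
v(t):=v_0-\int_{[0,t]}\nu(\gamma)\,dm\in S^{n-1},\qquad \gamma(t)=\gamma(0)+\int_0^tv .
\]
It is hidden if $b\circ\gamma=0$ and $m(\gamma^{-1}(\Gamma_0))=0$. It is strictly hidden if moreover $m(\gamma^{-1}(\overline{\Gamma_0}))=0$.
\end{definition}

An atom of $m$ is a specular reflection and has mass $2\cos\theta$, where $\theta$ is the angle of incidence. We shall refer to the following hypotheses.
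\begin{itemize}
\item[(GCC)] The lengths of the hidden rays are bounded.
\item[(FC)] No tangent line has contact of infinite order with $\Gamma$.
\end{itemize}

Our rays are generalized bicharacteristics in the sense of Melrose and Sj\"ostrand \cite[Section 24.3]{Hormander}. Indeed, let $r$ be the distance to $\Gamma$ and ${\rm II}=-\nabla^2r(v,v)$. Near $\Gamma$ the tangential part of $v$ is Lipschitz in $t$, hence so is ${\rm II}$, and we have $\ddot r=m-{\rm II}$ and $(\dot r^2)'=-2\,{\rm II}\,\dot r$. Consider a tangency at $t_0$. If ${\rm II}(t_0)<0$, the ray is locally straight. If ${\rm II}(t_0)>0$, it glides, by Gronwall's lemma for $\dot r^2+2\,{\rm II}\,r$. If ${\rm II}(t_0)=0$, then $\dot r=O((t-t_0)^2)$. These are the defining properties in \cite{Hormander}. Consequently, under (FC) the curve $\gamma$ is determined by its position and velocity at one time.

For $0\le\kappa<1$ put $\beta=\kappa/(1-\kappa^2)$. Let $m^c$ be the nonatomic part of $m$ and define
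\[
\alpha_\kappa=\beta m^c+\sum_t\arctan(\beta m\{t\})\,\delta_t,\qquad
\Theta=\Theta_\kappa(\gamma)=\alpha_\kappa([0,T]).
\]
This is the precise form of (\ref{intro}). Let $t(\varphi)=\inf\{t:\alpha_\kappa([0,t])\ge\varphi\}$. For $\sigma\in\R$ and real $F\in H^1(0,\Theta)$ put
\[
\mathcal E(F)=\int_0^\Theta e^{-2\sigma t(\varphi)}(F'^2-F^2)\,d\varphi,\qquad
\lambda_\kappa(\gamma,\sigma)=\inf_{0\ne F\in H^1_0}
\frac{\int_0^\Theta e^{-2\sigma t(\varphi)}F'^2d\varphi}{\int_0^\Theta e^{-2\sigma t(\varphi)}F^2d\varphi},
\]
with $\lambda_\kappa=\infty$ if $\Theta=0$.

\begin{definition}
We set
\[
\rho(\sigma)=\sup\{\kappa\in[0,1):\ \lambda_\kappa(\gamma,\sigma)\ge1\mbox{ for all hidden rays}\},
\]
$\rho_0=\rho(0)$ and $\rho_*=\inf_{\sigma\in\R}\rho(\sigma)$. The numbers $\rho^+(\sigma)$, $\rho_0^+$, $\rho_*^+$ are defined in the same way with strictly hidden rays.
\end{definition}

Since $\lambda_\kappa(\gamma,0)=\pi^2/\Theta^2$, the condition defining $\rho_0$ is $\Theta_\kappa(\gamma)\le\pi$. Reversing the rays shows that $\rho$ and $\rho^+$ are even functions.

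\begin{lemma}\label{mono}
We have $\lambda_\kappa(\gamma,\sigma)\ge\pi^2/(4\Theta^2)$. If $0<\kappa<\rho(\sigma)$, then $\lambda_\kappa(\gamma,\sigma)>1$ for every hidden ray.
\end{lemma}
\begin{proof}
The weight is monotone, so it is a superposition of indicator functions of subintervals with an endpoint at $0$ or $\Theta$. The one-sided Poincar\'e inequality on these intervals gives the first claim. If $\kappa<\kappa'$, then $1+\eps\le d\alpha_{\kappa'}/d\alpha_\kappa\le C$ for some $\eps>0$, because atoms of $m$ have mass at most $2$. The corresponding change of the variable $\varphi$ preserves $t(\varphi)$ and gives $\lambda_\kappa\ge(1+\eps)^2\lambda_{\kappa'}$.
\end{proof}

Let $V\subset\overline\Omega$ and $V_1\subset\Gamma$ be compact. An \emph{$\eps$-path over $(V,V_1)$} is a polygonal path of unit speed which stays at distance less than $\eps$ from $V$ and whose velocity changes by finitely many reflections $v\mapsto v-2(v\cdot e)e$, with $|e|=1$ and $v\cdot e>0$. At each reflection point $x$ we require that $|x-x_0|+|e-\nu(x_0)|<\eps$ for some $x_0\in V_1$. Reflections at the endpoints and successive reflections at the same time are allowed. Each reflection contributes the mass $2v\cdot e$ to a measure $m$ and the mass $\arctan(2\beta v\cdot e)$ to a measure $\alpha_\kappa$. Then $\Theta$, $t(\varphi)$ and $\mathcal E$ are defined as before.

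\begin{lemma}\label{compact}
For rays, and for $\eps$-paths with small $\eps$, we have $m([0,T])\le C(1+T)$. A sequence of $\eps_j$-paths over $(V,V_1)$ with $\eps_j\to0$ and bounded lengths has a subsequence converging uniformly to a ray in $V$ whose measure $m$ is carried by $\gamma^{-1}(V_1)$. Along it, $m_j\to m$ and $\alpha_{\kappa,j}\to\alpha_\kappa$ weakly on $\R$. In particular $\Theta_j\to\Theta$ and $t_j(\varphi)\to t(\varphi)$ almost everywhere.
\end{lemma}
\begin{proof}
The bounded function $N(\gamma)\cdot v$ has derivative at most $C\,dt-m/2$. This gives the bound on $m$. Extend the paths to $\R$ by free flight, and extract a subsequence along which $T_j$, the initial velocities, $\gamma_j$ and $m_j$ converge. The velocities then converge at each time which is not an atom of $m$, and the limit is a ray with the stated properties.

Let $m\{t_0\}=2c>0$. Take a small interval around $t_0$ whose endpoints are not atoms. For large $j$, all the vectors $e$ used in this interval are within $c/10$ of $\nu(\gamma(t_0))$, and the velocity at its left end is within $c/10$ of $v(t_0-)$. After the first reflection we therefore have $v_j\cdot e<0$ for all these $e$. So there is exactly one reflection in the interval, and its mass tends to $2c$. Given $\delta>0$, remove such intervals around the atoms of mass at least $\delta$. For large $j$ each remaining reflection has mass $a\le2\delta$, and $|\arctan(\beta a)-\beta a|\le C\delta^2a$. Hence $\alpha_{\kappa,j}\to\alpha_\kappa$.
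\end{proof}

Under (GCC) we thus have $\Theta_\kappa\le C\beta$ for all hidden rays, and $\rho_*>0$ by Lemma \ref{mono}.

The next lemma is due to Burq and Zworski \cite{BZ} and Miller \cite{Miller} for unitary groups; see \cite{JZ} for related results on other groups. We include a proof of the version that we need.

\begin{lemma}\label{hautus}
Let $\mathbf A$ generate a group $\mathbf T$ on a Hilbert space, and let $\mathbf C$ be an admissible observation operator with values in a Hilbert space. Suppose that for every $\sigma\in\R$ there is $c_\sigma$ such that
\begin{equation}\label{ht}
\|z\|\le c_\sigma\big(\|(s-\mathbf A)z\|+\|\mathbf Cz\|\big),\qquad z\in D(\mathbf A),\ \re s=\sigma .
\end{equation}
Then $(\mathbf A,\mathbf C)$ is exactly observable in some time.
\end{lemma}
\begin{proof}
Let $\|\mathbf T(t)\|\le Ce^{\omega|t|}$ with $\omega\ge0$. By perturbation and compactness, one constant $c$ serves for all $|\sigma|\le\omega+1$. For such $\sigma$, Plancherel's theorem gives
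\[
\|H\|_{L^2}\le c\big(\|H'+\sigma H-\mathbf AH\|_{L^2}+\|\mathbf CH\|_{L^2}\big)
\]
for compactly supported $C^1$ functions $H$ which are continuous in $D(\mathbf A)$. Let $\phi(t)=(\omega+1)(R^4+t^2)^{1/2}$ and $H=e^{-\phi}\mathbf T(\cdot)z$ with $z\in D(\mathbf A)$. Then $H'+\phi'H=\mathbf AH$ and $|\phi''|\le CR^{-2}$. Fix $0\ne\chi\in C_c^\infty(-1,1)$. Apply the inequality to $\chi((\cdot-t_0)/R)H$ with $\sigma=\phi'(t_0)$, square, and integrate in $t_0$. We get $\|H\|^2\le C(R^{-2}\|H\|^2+\|\mathbf CH\|^2)$. For a fixed large $R$ this gives $\|z\|\le C\|\mathbf CH\|_{L^2(\R)}$. By admissibility, the part $|t|>T$ of the last norm is at most $Ce^{-T}\|z\|$. Absorb it for large $T$ and translate time by $T$.
\end{proof}

An \emph{invisible sequence} for $K$, with abscissa $\sigma$, is a sequence of unit vectors $z_j\in D(A_K)$ such that $(\sigma+i\tau_j-A_K)z_j\to0$ and $\mathcal Cz_j\to0$, where $\tau_j\in\R$ and $|\tau_j|\to\infty$.

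\begin{lemma}\label{criterion}
Assume (GCC). Suppose that for every $k\in[-1,1]$ the feedback $kK^*$ is admissible and has no invisible sequence. Then

(a) $\Sigma_K$ is essentially controllable;

(b) $\Sigma_K$ is exactly controllable if $b\not\equiv0$;

(c) $\Sigma_{kK}$ is exactly controllable for all but finitely many $k\in[-1,1]$.
\end{lemma}
\begin{proof}
The operator $\mathbf A=A_{kK^*}$ generates a group. Let $C_1$ be a compact operator on $X$ and $\mathbf C=(\mathcal C,C_1)$. If (\ref{ht}) fails, it fails along a bounded sequence $s_j$. Since the resolvent is compact, $\mathbf C$ then vanishes on an eigenvector. This is impossible for injective $C_1$. The map $z\mapsto C_1\mathbf T(\cdot)z$ is compact into $L^2(0,T;X)$, so Lemma \ref{hautus} and Peetre's lemma \cite[Lemma 2.1]{DO} give (a) for every $kK$.

An eigenvector satisfies $\Delta\psi=sw$ and $\Delta w=s^2w$. If $bw=0$ and $b\not\equiv0$, analyticity gives $w=0$ and then $\psi=0$. So we may take $C_1=0$, and (b) follows. If $b\equiv0$, then $\Gamma_0\ne\emptyset$ by (GCC). For $k=0$ we may again take $C_1=0$, by unique continuation for Dirichlet eigenfunctions.

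Finally, $\Psi_T^{kK^*}$ is analytic in $k$ near $[-1,1]$. By compactness there is one $T$ for which it has closed range and finite-dimensional kernel on a connected complex neighbourhood of $[-1,1]$, and is bounded below near $k=0$. For an analytic semi-Fredholm family the dimension of the kernel is constant outside a discrete set. This proves (c).
\end{proof}

In the rest of this section we deal with evanescent waves. Let $L=(-\Delta_\Gamma)^{1/2}$. Recall that $\partial_\nu\D-L$ is bounded on $U$ \cite[Section 7.11]{Taylor}.

\begin{lemma}\label{elliptic}
Let $\eps>0$, $s^2\in\R$ and $|s|\ge1$. Let $u$ lie in the spectral subspace of $L$ for the set $\{\ell:\ell\ge\eps|s|,\ \ell^2+s^2\ge\eps^2\ell^2\}$. Then there is $z$ with $(z,u)\in Z$ whose output and residual at $s$ satisfy
\[
y=s^{-1}\big((L^2+s^2)^{1/2}-L\big)u,\qquad \|z\|+\|f\|\le C_\eps|s|^{-1/2}\|u\| .
\]
\end{lemma}
\begin{proof}
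Put $\phi=u/s$ and $R=(L^2+s^2)^{1/2}$. Let $\chi(r)$ be a cutoff in a collar of $\Gamma$, equal to $1$ near $r=0$. We have $\Delta\circ\chi=\chi(\partial_r^2-L^2)+E$, where $E=rE_2+E_1$, $E_2$ is tangential of order two and $E_1$ is of order one. Define
\[
\psi=\chi(e^{-rR}-e^{-rL})\phi,\qquad w=s\psi+\D u .
\]
The formula for $y$ holds, and $f=(0,f_2)$ with
\[
f_2=s^2(\D\phi-\chi e^{-rL}\phi)-E(e^{-rR}-e^{-rL})\phi .
\]
Since $R-L=s^2(R+L)^{-1}$, the $k$th derivative in $r$ of $e^{-rR}-e^{-rL}$ is bounded by $C|s|^2\ell^{k-2}e^{-cr\ell}$ at the spectral value $\ell$. So $\psi\in H^2$, and both $\nabla\psi$ and the last term of $f_2$ have norm at most $C|s|^2\|L^{-3/2}\phi\|$. For $\zeta\in H^2\cap H_0^1$, Green's formula and Hardy's inequality give
\begin{align*}
|\langle\D\phi-\chi e^{-rL}\phi,\Delta\zeta\rangle|
&\le C\|rEe^{-rL}\phi\|_{L^2_rH^{-1}(\Gamma)}\|\zeta/r\|_{L^2_rH^1(\Gamma)}\\
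&\le C\|L^{-3/2}\phi\|\,\|\Delta\zeta\| .
\end{align*}
So the first term of $f_2$ obeys the same bound. It remains to note that $|s|^2\|L^{-3/2}\phi\|$, $|s|\|\psi\|$ and $\|\D u\|$ are at most $C|s|^{-1/2}\|u\|$.
\end{proof}

\section{Main Results}

In this section we determine the bounds on the gain for admissibility and for controllability. We begin with the algebra of one reflection.

Let $(x,\eta)\in T^*\Gamma$ with $|\eta|=\sin\theta\le1$, and put $c=\cos\theta$. The incident and reflected velocities are $v_-=\eta+c\nu$ and $v_+=\eta-c\nu$. If $c>0$, we parametrize $(u,y)\in\mathbb C^2$ by two amplitudes,
\begin{equation}\label{amp}
u=\frac{a_+-a_-}{\sqrt{2c}},\qquad y=\frac{e^{-i\theta}a_++e^{i\theta}a_-}{\sqrt{2c}} .
\end{equation}
For $0<\kappa<1$ let $S_\kappa=|u|^2-\kappa^2|y|^2$. Then
\[
2cS_\kappa=(1-\kappa^2)(|a_+|^2+|a_-|^2)-2\re\big((1+\kappa^2e^{-2i\theta})a_+\overline{a_-}\big),
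\]
and $|1+\kappa^2e^{-2i\theta}|^2=(1-\kappa^2)^2+4\kappa^2c^2$. With $\alpha=\arctan(2\beta c)$ we obtain
\begin{equation}\label{cost}
S_\kappa\ge\kappa\,Q_\alpha(|a_-|,|a_+|),
\end{equation}
with equality for a suitable relative phase of $a_\pm$. Here
\begin{equation}\label{action}
Q_\alpha(a,a')=\frac{(a^2+a'^2)\cos\alpha-2aa'}{\sin\alpha}
=\min_{F(0)=a,\ F(\alpha)=a'}\int_0^\alpha(F'^2-F^2)\,d\varphi .
\end{equation}

For real $p\in C^\infty(\overline\Omega\times S^{n-1})$ write $p_\pm=p(x,v_\pm)$ and
\begin{equation}\label{Bp}
\begin{split}
\B_p&=p_+|a_+|^2-p_-|a_-|^2\\
&=(p_++p_-)\re(u\bar y)+\frac{p_+-p_-}{2c}\Big(c^2|u|^2+\big|y+i|\eta|u\big|^2\Big).
\end{split}
\end{equation}
As a Hermitian form in $(u,y)$, $\B_p$ extends continuously to $c=0$, and it depends continuously on $p\in C^1$. We call $p$ a \emph{$\kappa$-storage function at} $x\in\Gamma$ if
\begin{equation}\label{store}
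p_+a'^2-p_-a^2\le Q_\alpha(a,a')\qquad\mbox{for all }|\eta|<1,\ a,a'\in\R .
\end{equation}
By (\ref{cost}) and continuity, this implies $\kappa\B_p\le S_\kappa$ at $x$ for all $|\eta|\le1$. The positive function
\[
p^\flat(x,v)=\cot\Big(\frac\pi4-\frac12\arctan\big(2\beta N(x)\cdot v\big)\Big)
\]
is a $\kappa$-storage function at every point of $\Gamma$. To see this, integrate the identity $F'^2-F^2-(F^2\cot\varphi)'=(F'-F\cot\varphi)^2$ from $\pi/4-\alpha/2$ to $\pi/4+\alpha/2$.

We shall use semiclassical measures \cite[Chapter 5]{Zworski}. A bounded sequence $(u_j,y_j)$ in $U^2$, with scales $h_j\to0$, has after extraction a nonnegative $2\times2$ matrix measure on $T^*\Gamma$. We denote by $\M$ its restriction to $\{|\eta|\le1\}$, and by $\langle\M,H\rangle$ the integral of a field $H$ of Hermitian forms in $(u,y)$. The following lemma adapts the boundary identities of \cite{GL,Miller2} to data which are only in $L^2$.

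\begin{lemma}\label{identity}
Let $(z_j,u_j)\in Z$ have residuals $f_j\to0$ at $s_j=\sigma-i/h_j$, where $h_j\downarrow0$. Suppose that $z_j,u_j,y_j$ are bounded. Then along a subsequence there is a measure $\mu\ge0$ on $\overline\Omega\times S^{n-1}$, of mass $\lim\|z_j\|^2$, whose projection on $\overline\Omega$ is the weak limit of $2|w_j|^2dx$, and such that
\begin{gather}
\int(2\sigma p-v\cdot\nabla_xp)\,d\mu=\langle\M,\B_p\rangle\quad\mbox{for all real smooth }p,\label{id}\\
\langle\M,S_\kappa\rangle\le\lim\big(\|u_j\|^2-\kappa^2\|y_j\|^2\big)\quad\mbox{for }0<\kappa<1.\label{supply}
\end{gather}
\end{lemma}
\begin{proof}
We drop the index $j$. We write $H^k_h$ for the Sobolev spaces normed with the derivatives $hD$, where $D=-i\partial$.

\textbf{Step 1.} We remove the evanescent part. For small $\eps$ let $\Pi$ be the spectral projection of $hL$ on $[1+\eps,\infty)$. For $u'=\Pi u'$, Lemma \ref{elliptic} at $-i/h$ gives $z'$ with $\|z'\|+\|f'\|\le C_\eps h^{1/2}\|u'\|$ and $y'=Yu'$, where
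\[
Y=i\big((h^2L^2-1)^{1/2}-hL\big)\Pi
\]
is a skew-adjoint contraction. By (\ref{green}), $\langle u,Yu'\rangle+\langle y,u'\rangle=O_\eps(h^{1/2})\|u'\|$. Hence $\Pi y=Yu+O_\eps(h^{1/2})$.

For all but countably many $\eps$, the measure of $(1-\Pi)(u,y)$ is the restriction of that of $(u,y)$ to $\{|\eta|<1+\eps\}$. Let $\eps=\eps_j\to0$ so slowly that the above errors tend to zero and $(1-\Pi)(u,y)$ has the measure $\M$. Since $\|\Pi y\|\le\|\Pi u\|+o(1)$, we obtain (\ref{supply}). Subtract the pair $(z',u')$ with $u'=\Pi u$. This changes $z$ and $f$ by $o(1)$, so we may assume that $\Pi u=0$ and $\Pi y\to0$.

Next let $f''$ be the spectral component of $f$ on which $h|A|\notin[1/2,2]$. The vector $(s-A)^{-1}f''$, defined on that spectral subspace, tends to zero. So does its output, by (\ref{trace}) with $K=0$. After subtracting it we may also assume that $f''=0$.

\textbf{Step 2.} We bound all derivatives. Write $f=(f_1,f_2)$ and put $W=s\psi+\D u=w+f_1$. Then $W|_\Gamma=u$ and $(s^2-\Delta)W=s(sf_1+f_2)$. By Step 1, $sf_1+f_2\to0$ in every $H^k_h(\Omega)$ and $u$ is bounded in every $H^k_h(\Gamma)$. Elliptic regularity shows that $W$ is bounded in every $H^k_h(\Omega)$. With $\mathcal P=-h^2\Delta-1$ we get
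\begin{equation}\label{helm}
\mathcal PW=2ih\sigma W+o(h)\quad\mbox{in every }H^k_h(\Omega).
\end{equation}
The Rellich multiplier $N\cdot\nabla$ gives, for smooth $\widetilde W$,
\[
\|h\partial_\nu\widetilde W\|_{L^2(\Gamma)}\le C\big(\|\widetilde W\|_{H^1_h(\Gamma)}+\|\widetilde W\|_{H^1_h(\Omega)}+h^{-1}\|\mathcal P\widetilde W\|\big).
\]
Apply this to the semiclassical derivatives of $W$ along vector fields tangent to $\Gamma$. It follows that $W_1=hD_\nu W|_\Gamma$ is bounded in every $H_h^k(\Gamma)$. By (\ref{helm}) and the trace theorem, the semiclassical derivatives of $\mathcal PW$ have traces $O(h^{1/2})$. Hence all semiclassical derivatives of $W$ have bounded traces. Moreover $\partial_\nu W=sy+\partial_\nu\D u$, so that
\begin{equation}\label{W1}
W_1=-(1-\Pi)y-ihLu+o(1)
\end{equation}
in $U$, and by interpolation in every $H^k_h(\Gamma)$.

\textbf{Step 3.} We construct $\mu$. For symbols $a(x,\xi)$ which are polynomial in $\xi$ and smooth on $\overline\Omega$, put $\mu(a)=2\lim\langle a(x,hD)W,W\rangle_{L^2(\Omega)}$ along a subsequence. Integration by parts produces boundary terms $O(h)$, so $\mu(|a|^2)=2\lim\|a(x,hD)W\|^2\ge0$. By (\ref{helm}), $\mu$ vanishes on the multiples of $|\xi|^2-1$. Consider the Hilbert space defined by the form $\mu(a\overline{a'})$. There, multiplication by $\phi(x)$ has norm at most $\max_{\overline\Omega}|\phi|$, and the multiplications by $\xi_1,\dots,\xi_n$ are symmetric operators whose squares add up to $I$. These operators commute, so the spectral theorem represents $\mu$ by a measure on $\overline\Omega\times S^{n-1}$. Its projection is as stated. So is its mass, because $|s|^2\|\nabla\psi\|^2=\|\nabla W\|^2-\|\nabla\D u\|^2$ and $\|\nabla\D u\|^2=O(h^{-1})$.

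\textbf{Step 4.} By density in $C^1$ it suffices to prove (\ref{id}) for a polynomial $p$. Let $P=p(x,hD)$. Green's formula for $PW$ and $W$ reads
\[
\frac ih\Big(\langle[\mathcal P,P]W,W\rangle+\langle P\mathcal PW,W\rangle-\langle PW,\mathcal PW\rangle\Big)
=\int_\Gamma\big(hD_\nu PW\,\bar u+PW\,\overline{W_1}\big).
\]
By (\ref{helm}) the left side tends to $\int(v\cdot\nabla_xp-2\sigma p)\,d\mu$. On $\Gamma$ write $p(x,\eta+\zeta\nu)=p_0+p_1\zeta$ modulo $\zeta^2+|\eta|^2-1$, where $p_0,p_1$ are polynomial in $\eta$. For $|\eta|\le1$ we have $p_\pm=p_0\mp cp_1$. By Step 2 the same division can be carried out on the traces, with errors $o(1)$. By (\ref{W1}), the right side therefore tends to the integral against $\M$ of the form
\[
2p_0\re(u\overline{W_1})+p_1(c^2|u|^2+|W_1|^2),\qquad W_1=-y-i|\eta|u .
\]
This form is $-\B_p$ by (\ref{Bp}).
\end{proof}

System (\ref{sys}) is real, so the frequencies $\sigma+i/h$ are reduced to $\sigma-i/h$ by complex conjugation. We do this below without further mention. We first consider admissibility.

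\begin{theorem}\label{adm}
Every feedback with $\|K\|<1$ is admissible, and $T_K$ is then a group. The feedback $K=kI$ is admissible for all $k\ge0$. It is not admissible if $k\le-1$, or if $k\in i\R$ and $|k|\ge1$.
\end{theorem}
\begin{proof}
Fix $0<\kappa<1$, and choose $\sigma\ge1$ such that $2\sigma p^\flat-v\cdot\nabla_xp^\flat\ge0$. Apply Lemma \ref{identity} with $\|u_j\|=1$, $f_j=0$ and $y_j=G(s_j)u_j$. It gives
\[
0\le\kappa\langle\M,\B_{p^\flat}\rangle\le1-\kappa^2\lim\|y_j\|^2 .
\]
Hence $\limsup_{|\tau|\to\infty}\|G(\sigma+i\tau)\|\le1/\kappa$. By Theorem \ref{known}, $G$ is the Poisson integral of its values on this line. The harmonic measure of a bounded part of the line tends to zero as $\re s\to\infty$. Since $\kappa$ is arbitrary, $\limsup_{\re s\to\infty}\|G(s)\|\le1$, which proves the first assertion. The second follows because $\re G(s)\ge0$ by (\ref{green}) and $I+KG$ is block triangular.

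For the last assertion we show that, for each $\zeta\ne0$ in $(0,1]\cup i[-1,1]$, there are unit vectors $u_j\in L^2(\Gamma_1)$ and numbers $s_j$, real if $\zeta$ is real, such that
\begin{equation}\label{approx}
\re s_j\to\infty,\qquad G(s_j)u_j-\zeta u_j\to0\ \mbox{ in }U .
\end{equation}
By a diagonal argument we may assume that $|\zeta|<1$. Let $u=\chi e^{i\ell\phi}$ have norm one, where $\chi\in C_c^\infty(\Gamma_1)$ and $\phi$ is real with $|d\phi|=1$ on the support of $\chi$. Then $(L-\ell)u=O(1)$ as $\ell\to\infty$. Put $s=2\zeta\ell/(1-\zeta^2)$, so that $((\ell^2+s^2)^{1/2}-\ell)/s=\zeta$. Apply Lemma \ref{elliptic} to the spectral component of $u$ in $|L-\ell|\le\ell^{1/2}$. For fixed $\sigma\ge1$ the resulting pair has residual $o(1)$ at $s+\sigma$. By well-posedness, $G(s+\sigma)u-\zeta u\to0$. Letting $\sigma\to\infty$ slowly, we obtain (\ref{approx}). Now take $\zeta=-1/k$.
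\end{proof}

Next we turn to controllability. The multiplier will be an escape function in the spirit of \cite{MRS}. We define it as a required supply in the sense of Willems \cite{Willems}, and we smooth it by averaging over rigid motions, in analogy with Krylov's shaking of coefficients \cite{Krylov}. From now on
\[
V=\{x\in\overline\Omega:b(x)=0\},\qquad V_1=V\cap(\Gamma\setminus\Gamma_0).
\]

\begin{lemma}\label{storage}
Assume (GCC).

(i) If $0<\kappa<\rho(\sigma)$, there is a smooth $p$ which is a $\kappa$-storage function at every point of $V_1$ and satisfies $2\sigma p-v\cdot\nabla_xp>0$ on $V\times S^{n-1}$.

(ii) There is a smooth real $q$ with $v\cdot\nabla_xq\ge1$ on $V\times S^{n-1}$ and $q_+-q_-\ge2c$ over $V_1$.
\end{lemma}
\begin{proof}
We use $\eps$-paths over $(V,V_1)$. Their limits are hidden rays. By (GCC) and Lemma \ref{compact}, their lengths and masses are bounded for small $\eps$.

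\textbf{Step 1.} For some small $\eps>0$, every $\eps$-path and every real $F\in H^1(0,\Theta)$ satisfy
\begin{equation}\label{lower}
\mathcal I:=\frac{F(0)^2}\eps+\mathcal E(F)-\eps\int_0^Te^{-2\sigma t}F\big(\alpha_\kappa([0,t])\big)^2dt\ge-\frac{e^{-2\sigma T}F(\Theta)^2}\eps .
\end{equation}
(If $\Theta=0$, then $F$ is a number.) Otherwise take counterexamples with $\eps_j\to0$ and $\max|F_j|=1$. Then $F_j'$ is bounded in $L^2$, and both endpoint values of $F_j$ tend to zero. Extend $F_j$ by constants. Along a subsequence the paths converge to a hidden ray, and $F_j$ converges uniformly, with weakly convergent derivatives, to a nonzero $F\in H_0^1(0,\Theta)$. The weights converge boundedly almost everywhere, so $\mathcal E(F)\le0$ by lower semicontinuity. This contradicts Lemma \ref{mono}.

\textbf{Step 2.} For ${\rm dist}(x,V)<\eps$ let $\tilde p(x,v)$ be the infimum of $e^{2\sigma T}\mathcal I$ over all $\eps$-paths with final position $x$ and final velocity $v$, and all $F$ with $F(\Theta)=1$. The path of length zero and (\ref{lower}) show that $|\tilde p|\le1/\eps$. A given path remains an $\eps$-path with the same value of $\mathcal I$ under all sufficiently small rigid motions. So $\tilde p$ is upper semicontinuous, hence measurable.

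Prolonging a path by a free flight within distance less than $\eps$ from $V$ gives
\begin{equation}\label{flight}
\tilde p(x+tv,v)\le e^{2\sigma t}\tilde p(x,v)-\eps\int_0^te^{2\sigma t'}dt' .
\end{equation}
Now prolong it instead by an allowed reflection $v\mapsto v'$, and prolong $aF$ by the minimizer in (\ref{action}). By homogeneity,
\begin{equation}\label{bounce}
\tilde p(x,v')a'^2\le\tilde p(x,v)a^2+Q_\alpha(a,a'),\qquad\alpha=\arctan(2\beta v\cdot e),
\end{equation}
first for $a'\ne0$ and then for all real $a,a'$.

\textbf{Step 3.} Let $d\mathbf g$ be a right Haar measure on the group of rigid motions, which acts transitively on $\R^n\times S^{n-1}$. Let $\chi\ge0$ be a smooth function on the group, of integral one, supported sufficiently near the identity. Extend $\tilde p$ by zero and put
\[
p(x,v)=\int\tilde p(\mathbf g(x,v))\chi(\mathbf g)\,d\mathbf g .
\]
This function is smooth, because $p(\mathbf g_1(x,v))=\int\tilde p(\mathbf g(x,v))\chi(\mathbf g\mathbf g_1^{-1})\,d\mathbf g$ is smooth in $\mathbf g_1$. Each motion in the support of $\chi$ maps a short flight from a point of $V$ to an allowed flight. It maps a true reflection at a point of $V_1$ to an allowed reflection with the same angle. The inequalities (\ref{flight}) and (\ref{bounce}) are affine in $\tilde p$, so they can be averaged. We obtain $v\cdot\nabla_xp\le2\sigma p-\eps$ over $V$ and (\ref{store}) over $V_1$. This proves (i).

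For (ii), let $\tilde q(x,v)$ be the supremum of $T+m([0,T])$ over all $\eps$-paths ending at $(x,v)$. It is bounded and lower semicontinuous. It increases by at least $t$ along an allowed flight of duration $t$, and by at least $2v\cdot e$ at an allowed reflection. Average it as in Step 3.
\end{proof}

\begin{theorem}\label{suff}
Assume (GCC). Suppose that $\|K\|<\rho_*$, or that $K$ is lossless and $\|K\|<\rho_0$. Then $K$ is admissible and $\Sigma_K$ is essentially controllable. If $b\not\equiv0$, then $\Sigma_K$ is exactly controllable. For any $b$, the system $\Sigma_{kK}$ is exactly controllable for all but finitely many $k\in[-1,1]$.
\end{theorem}
\begin{proof}
Admissibility follows from Theorem \ref{adm}. The hypothesis is inherited by $kK^*$ for $k\in[-1,1]$. By Lemma \ref{criterion} it is therefore enough to show that $K$ has no invisible sequence. Suppose that $z_j$ is one, with abscissa $\sigma$. If $K$ is lossless, then $\sigma=0$ by (\ref{green}). In both cases we can choose $\kappa$ with $\|K\|<\kappa<\rho(\sigma)$.

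By (\ref{trace}), $y_j$ and $u_j=-Ky_j$ are bounded, so Lemma \ref{identity} applies. The measure $\mu$ has mass one and is carried by $V\times S^{n-1}$, and $\M$ vanishes over $\Gamma_0$. Apply (\ref{id}) to $\chi(x)p$, where $\chi$ is supported in $\{b\ne0\}$, and let $\chi$ increase to the indicator function of this set. We obtain
\begin{equation}\label{loc}
\langle\M,1_{\{b\ne0\}}\B_p\rangle=0\quad\mbox{for every real smooth }p .
\end{equation}
Now take $p$ from Lemma \ref{storage}(i). Using (\ref{loc}) for $p$ and for $p^\flat$, and then (\ref{supply}), we find
\begin{align*}
0<\kappa\int(2\sigma p-v\cdot\nabla_xp)\,d\mu
&=\kappa\langle\M,1_{V_1}\B_p+1_{\{b\ne0\}}\B_{p^\flat}\rangle\\
&\le\langle\M,S_\kappa\rangle\le\lim\big(\|Ky_j\|^2-\kappa^2\|y_j\|^2\big)\le0 .
\end{align*}
This contradiction completes the proof.
\end{proof}

We now show that controllability can be lost beyond these bounds.

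\begin{theorem}\label{nec}
Assume (GCC) and (FC). If $\rho_*^+<\kappa<1$, there is a dissipative $K$ with $\|K\|\le\kappa$ such that $\Sigma_K$ is not essentially controllable. If $\rho_0^+<\kappa<1$, then $K$ can be chosen lossless.
\end{theorem}
\begin{proof}
There are $\sigma\le0$, with $\sigma=0$ in the second case, and a strictly hidden ray $\gamma$ such that $\lambda_\kappa(\gamma,\sigma)<1$. Its length $T$ is positive, since $\Theta>\pi/2$ by Lemma \ref{mono}. Fix a real $F\in C_c^\infty(0,\Theta)$ with $\mathcal E(F)<0$, extended by zero.

\textbf{Step 1.} We approximate $\gamma$ by billiard orbits. For almost every point of $\Omega\times S^{n-1}$, the billiard orbit meets $\Gamma$ only transversally, only in $\Gamma_0\cup\Gamma_1$, and finitely often in bounded time. This follows from the invariance of the billiard measure \cite[Chapter 6]{CFS}. Choose $t_*\in(0,T)$ which is not an atom of $m$, and take such orbits on $[-1,T+1]$ whose data at $t_*$ tend to $(\gamma(t_*),v(t_*))$. Apply Lemma \ref{compact}, over $(\overline\Omega,\Gamma)$, forward and backward from $t_*$. By (FC) the limit agrees with $\gamma$ on $[0,T]$. Cut the orbits at times tending to $0$ and $T$, keeping a transversal reflection of the limit at an endpoint exactly when $m$ has an atom there. We obtain orbit segments $\gamma_j\to\gamma$ with $m_j\to m$ and $\alpha_{\kappa,j}\to\alpha_\kappa$.

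Since $\gamma$ is strictly hidden, $\max|b\circ\gamma_j|\to0$ and $m_j(\gamma_j^{-1}(\Gamma_0))\to0$. So the part $\alpha'_j$ of $\alpha_{\kappa,j}$ which comes from the reflections on $\Gamma_1$ still tends to $\alpha_\kappa$. The form $\mathcal E'_j$ built from $\alpha'_j$ therefore satisfies $\mathcal E_j'(F)\to\mathcal E(F)$.

For large $j$ the reflections of $\gamma_j$ occur at distinct points $(x_l,\eta_l)$ of $T^*\Gamma$. Otherwise $\gamma_j$ contains a closed orbit. A closed orbit has mass at least one. By the mass bound in Lemma \ref{compact}, running along it for a fixed time takes a bounded number of turns. In the limit we would get hidden rays of every length, contrary to (GCC).

\textbf{Step 2.} We construct approximate solutions. Fix a large $j$, and let $t_1<\dots<t_J$ be the reflection times of $\gamma_j$. Put $a_0=0$, and choose $a_l$ of modulus $|F(\alpha_j'((-\infty,t_l]))|$. Then $a_J=0$. Let $(u^l,y^l)$ be given by (\ref{amp}) at the $l$th reflection, with $a_-=a_{l-1}$ and $a_+=a_l$. We fix the phases successively. If $x_l\in\Gamma_1$, we require equality in (\ref{cost}). If $x_l\in\Gamma_0$, we take $a_l=a_{l-1}$, so that $u^l=0$ and $|y^l|^2=2c_l|a_l|^2$. By (\ref{action}),
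\begin{equation}\label{neg}
\sum_le^{-2\sigma t_l}\big(|u^l|^2-\kappa^2|y^l|^2\big)\le\kappa\,\mathcal E'_j(F).
\end{equation}

Let $s=\sigma-i/h$. The Gaussian beam construction with transversal reflections \cite{Ralston} gives, for each leg $[t_l,t_{l+1}]$, a smooth function $W^l$ supported in a thin tube around the leg, with the following properties as $h\to0$. We have $(s^2-\Delta)W^l=O(h^{-1/2})$ in $L^2$. The function $W^l$ oscillates in the direction of the leg, and $|W^l|^2dx$ tends to the measure $\frac12|a_l|^2e^{-2\sigma t}dt$ on the leg. The phases are matched on $\Gamma$, so that near $x_l$ the traces of $W^{l-1}$ and $W^l$ are, up to $o(1)$,
\[
-a_{l-1}e^{-\sigma t_l}(2c_l)^{-1/2}\phi_l\quad\mbox{and}\quad a_le^{-\sigma t_l}(2c_l)^{-1/2}\phi_l .
\]
Here $W^0=W^J=0$, and $\phi_l$ is a normalized wave packet concentrated at $(x_l,\eta_l)$. Applying $hD_\nu$ multiplies these two traces by $c_l$ and $-c_l$, up to $o(1)$.

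Put $w=\sum W^l$, $u=w|_\Gamma$ and $\psi=(w-\D u)/s$. The residual is $(0,(s^2-\Delta)w/s)=O(h^{1/2})$. Since $hL\phi_l=|\eta_l|\phi_l+o(1)$, we have
\[
u=\sum_le^{-\sigma t_l}u^l\phi_l+o(1),\qquad y=\sum_le^{-\sigma t_l}y^l\phi_l+o(1).
\]
By Step 1 the $\phi_l$ are asymptotically orthonormal and the beams are asymptotically orthogonal. All these functions tend weakly to zero.

Now take $h=h_j$ small enough. By (\ref{neg}), $\|y\|$ is bounded below and $\|u\|\le\kappa\|y\|$. Dividing by $\|y\|$, we obtain bounded, weakly null sequences $z_j,u_j,y_j$ such that
\[
\|y_j\|=1,\quad\|u_j\|\le\kappa,\quad f_j\to0,\quad (y_j|_{\Gamma_0},bw_j)\to0,\quad u_j|_{\Gamma_0}\to0 .
\]
By (\ref{green}), $\re\langle u_j,y_j\rangle=\sigma\|z_j\|^2+o(1)$.

\textbf{Step 3.} We construct the feedback. Pass to a subsequence and project successively off the subspaces already chosen. This gives mutually orthogonal two-dimensional subspaces $U_j\subset L^2(\Gamma_1)$ and vectors $\tilde u_j,\tilde y_j\in U_j$ at distance $o(1)$ from $u_j,y_j$. After a further change of size $o(1)$ we have $\|\tilde y_j\|=1$, $\|\tilde u_j\|\le\kappa$ and $\re\langle\tilde u_j,\tilde y_j\rangle\le0$, with equality in the last relation if $\sigma=0$. Complete $\tilde y_j$ to an orthonormal basis of $U_j$, and let $(\xi_j,\zeta_j)$ be the coordinates of $-\tilde u_j$. Define
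\[
K|_{U_j}=\begin{pmatrix}\xi_j&-\overline{\zeta_j}\\ \zeta_j&\overline{\xi_j}\end{pmatrix},
\]
and $K=0$ on the orthogonal complement of these spaces. Each block has norm $\|\tilde u_j\|\le\kappa$, and its real part is $(\re\xi_j)I\ge0$. Thus $K$ is dissipative, it is lossless if $\sigma=0$, and $u_j+Ky_j\to0$.

By Theorem \ref{adm}, $K$ is admissible. By (\ref{compare}), $\Psi_{T'}^Kz_j\to0$ for every $T'$, and by (\ref{trace}), $\|z_j\|$ is bounded below. Since $z_j$ is weakly null, $\Psi^K_{T'}$ cannot have both closed range and finite-dimensional kernel. Hence $K^*$ has the required properties.
\end{proof}

Let $r_{\rm all}$ be the supremum of all $\kappa$ such that every feedback with $\|K\|\le\kappa$ is admissible and makes $\Sigma_K$ essentially controllable. Define $r_{\rm diss}$ and $r_{\rm loss}$ in the same way with dissipative and lossless feedbacks. We can now state the main formula.

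\begin{theorem}\label{radius}
Assume (GCC) and (FC). Then
\[
\rho_*\le r_{\rm all}\le r_{\rm diss}\le\rho_*^+,\qquad\rho_0\le r_{\rm loss}\le\rho_0^+ .
\]
If $\overline{\Gamma_0}\cap\overline{\Gamma_1}=\emptyset$, in particular if $\Gamma_0=\emptyset$, then
\begin{align*}
r_{\rm loss}&=\sup\{\kappa\in[0,1):\ \Theta_\kappa(\gamma)\le\pi\mbox{ for all hidden }\gamma\},\\
r_{\rm all}=r_{\rm diss}&=\sup\{\kappa\in[0,1):\ \lambda_\kappa(\gamma,\sigma)\ge1\mbox{ for all hidden }\gamma\mbox{ and all }\sigma\in\R\}.
\end{align*}
If $b\not\equiv0$, all these statements also hold for the radii defined with exact controllability.
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{suff}. All three radii are at most one, because the lossless feedback $iI$ is not admissible. The upper bounds then follow from Theorem \ref{nec}. If the closures are disjoint, then $\Gamma_0$ is a union of components of $\Gamma$ up to the null set $\overline{\Gamma_0}\setminus\Gamma_0$. The proof of Theorem \ref{nec} treats all hidden rays once $\Gamma_0$ is closed, and we understand $\Gamma_0$ in this case to include that null set, which does not change $\Sigma_K$. Hidden and strictly hidden rays then coincide, and the bounds agree. The displayed expressions are $\rho_0$ and $\rho_*$, since $\lambda_\kappa$ decreases in $\kappa$.
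\end{proof}

\begin{remark}
In the two equalities of Theorem \ref{radius}, $\Gamma_0$ is thus a union of whole components of $\Gamma$. If $\Gamma_1$ bounds a strictly convex obstacle and $\Gamma_0$ is the rest of $\Gamma$, a hidden ray has at most one reflection and does not glide. Then $\Theta_\kappa<\pi/2$, and all three radii equal one. A strictly hidden ray with $J\ge3$ normal reflections has $\Theta_\kappa\ge2J\arctan\kappa$, so under (GCC) and (FC) it forces $r_{\rm loss}\le\tan(\pi/(2J))$.
\end{remark}

\begin{remark}
Unlike the small gain theorem of \cite{MP}, our results do not keep the control time fixed. For $b\equiv0$ we do not know whether the exceptional gains in Theorem \ref{suff} occur. The output contains the nonlocal term $\partial_\nu\D u$, so its vanishing on $\Gamma_0$ does not give zero Cauchy data there.
\end{remark}

The two bounds in Theorem \ref{radius} can also agree when $\Gamma_0$ and $\Gamma_1$ touch.

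\begin{example}
Let $\Omega$ be the unit disc, let $b=0$, and let $\Gamma_1$ be an open arc of length $\ell<\pi$, with $\Gamma_0$ the complementary open arc. A ray either glides or has a constant angle of incidence. If a hidden ray has $J\ge2$ reflections, they are separated by equal arcs $\vartheta\le\ell/(J-1)$, and $\Theta_\kappa=J\arctan(2\beta\sin(\vartheta/2))$. Gliding gives $\Theta_\kappa\le\beta\ell$, which is the limit of these bounds as $J\to\infty$. The suprema over hidden and strictly hidden rays are the same. Therefore
\[
\frac{r_{\rm loss}}{1-r_{\rm loss}^2}=\inf_{J\ge3}\ \frac{\tan(\pi/J)}{2\sin\big(\ell/(2J-2)\big)} .
\]
For $\ell=\pi/2$ the infimum is attained at $J=7$, and $r_{\rm loss}\approx0.765$.
\end{example}

In the rest of this section we consider gains which act pointwise. For them the threshold does not depend on the geometry. Its failure at $k\ge1$ is related to the disappearing solutions of Majda \cite{Majda}.

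\begin{theorem}\label{local}
Assume (GCC). If $K$ is multiplication by a function $k\in C(\overline{\Gamma_1})$ with $\max|k|<1$, then all the conclusions of Theorem \ref{suff} hold. If $K=kI$ with a constant $k\ge1$, then $K$ is admissible, but $\Sigma_K$ is not essentially controllable. Consequently, a real constant gain $k$ gives an admissible and essentially controllable loop if and only if $|k|<1$.
\end{theorem}
\begin{proof}
Let $\max|k|<1$, and extend $k$ continuously to $\Gamma$ with the same bound. Suppose that $z_j$ is an invisible sequence, and let $\mu,\M$ be as in the proof of Theorem \ref{suff}. We have $u_j+ky_j=1_{\Gamma_0}ky_j\to0$. Hence $\langle\M,|u+ky|^2\rangle=0$, and $\langle\M,H\rangle$ depends only on the restriction of $H$ to the line $u=-ky$. On this line (\ref{amp}) gives
\[
a_+=\Big(1-\frac{2kc}{1+ke^{-i\theta}}\Big)a_-,\qquad\mbox{so that}\quad|a_+|\le e^{Cc}|a_-| .
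\]
Take $q$ from Lemma \ref{storage}(ii), and put $p=e^{-Rq}$ with $R>\max(C,2|\sigma|)$. Then $2\sigma p-v\cdot\nabla_xp>0$ over $V$. Over $V_1$ we have $\B_p\le0$ on the line $u=-ky$, for $c>0$ and by continuity for $c=0$. This contradicts (\ref{id}) and (\ref{loc}). The same argument applies to $tK^*$ for $t\in[-1,1]$, so Lemma \ref{criterion} gives the first assertion.

Now let $k\ge1$. Take $s_j>0$ and $u_j$ from (\ref{approx}) with $\zeta=1/k$, and let $(z_j,u_j)$ have residual zero at $s_j$. By (\ref{green}), $s_j\|z_j\|^2\to1/k$. The pair $(\mathcal Jz_j,-u_j)$ has residual zero at $-s_j$ and the same output $y_j$. Moreover $-u_j+Ky_j\to0$, $y_j|_{\Gamma_0}\to0$ and $\|e^{-s_j\cdot}\|_{L^2(0,T)}\le C\|z_j\|$. By (\ref{compare}), the unit vectors $\hat z_j=\mathcal Jz_j/\|z_j\|$ satisfy $\Psi_T^K\hat z_j\to0$ for every $T$, and $T_K(t)\hat z_j\to0$ for every $t>0$. The second property shows that $\hat z_j$ is weakly null. Since $K=K^*$, the first then shows that $\Sigma_K$ is not essentially controllable. The remaining statements follow from Theorem \ref{adm}.
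\end{proof}

\end{document}
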